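\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Hrt}{\mathbb{J}}
\newcommand{\Feas}{\mathcal{P}_{\mathcal{G},\bm{\pi}}^{\epsilon}}
\newcommand{\Rev}{\mathcal{R}_{\mathcal{G},\bm{\pi}}^{\epsilon}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE \bf The Approximability of Maximum Return Time Entropy:\\ Reversible, General and Lifted Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well an efficient algorithm can maximize the return time entropy of a Markov chain on a graph with a prescribed stationary distribution. For $n$ nodes, uniform visit frequencies and unit travel times, the optimum lies between $0$ and $\log n+1$. We prove that, for every $\delta>0$, it is NP-hard to distinguish graphs with optimum $\log n+1-o(1)$ from graphs with optimum at most $\delta\log n$, even among undirected graphs of degree four. Under the exponential time hypothesis, the best approximation ratio on these graphs is $(\log n)^{1-o(1)}$, and a trivial chain attains it. The same construction rules out constant-factor approximations of the minimum Kemeny constant and of the maximum probability of capturing an intruder.

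The problem becomes far easier if the class of strategies is either restricted or enlarged. For reversible chains, we show that the return time entropy is within an absolute constant of an explicit concave function, so that it can be maximized in polynomial time up to an additive constant. For robots with memory, we compute in polynomial time a lifted chain whose entropy is within a factor $O(\log\log(1/\pi_{\min}))$ of that of every stationary patrol, where $\pi_{\min}$ is the smallest visit frequency.
\end{abstract}

\section{Introduction}

\paragraph*{Problem description and motivation}
An intruder who hides near one location sees only the times at which a patrolling robot passes by. Duan, George and Bullo~\cite{DGB} therefore proposed to patrol with a Markov chain that maximizes the average entropy of its return times, subject to a graph and to prescribed visit frequencies. They solved this problem on the complete graph with unit travel times. On other graphs they used a local method, whose output depended on the initial condition and was never reversible. Their first open problem asks for a form of the objective that would make the optimization more tractable.

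We study the question behind that problem: can a nearly maximally unpredictable patrol be computed at all? The answer depends on whether the patrol must be reversible, may be any Markov chain on the graph, or may use memory. Of these three nested classes, only the middle one resists approximation.

\paragraph*{Literature review}
Markov chain patrols are surveyed in~\cite{DB}. The entropy rate can be maximized by convex programming~\cite{GJB}, and the Kemeny constant can be minimized in this way over reversible chains~\cite{PAB}. The survey poses as an open problem the efficient minimization of the Kemeny constant, with optimality guarantees, over all chains~\cite[Section~III-B]{DB}. Litvak and Ejov~\cite{LE} showed that Hamiltonian cycles are the optimal chains for this metric when they exist and the frequencies are uniform; see also Borkar and Miclo~\cite{BM}. This makes exact minimization NP-hard, but leaves approximation open. Duan \emph{et al.}~\cite{DPB} studied the capture probability against an omniscient intruder. Recently, John \emph{et al.}~\cite{JDMB} applied lifted chains~\cite{CLP} to the Kemeny constant, the capture probability and the return time entropy. For the last of these they proved that an optimal lifting is no worse than the original chain. We know of no earlier hardness result or approximation guarantee for the return time entropy on general graphs.

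Our reduction starts from the hardness of the longest path problem and its amplification by substitution, due to Karger, Motwani and Ramkumar~\cite{KMR} and building on~\cite{PY}. That result concerns simple paths, whereas a random walk may have long return times while it intersects itself and splits its flow among many routes. We connect the two through Wilson's cycle popping~\cite{Wilson}. Our lifted chain combines tours with random delays, a device used for patrolling in~\cite{BC}.

\paragraph*{Contributions}
First, we prove a gap theorem (Theorem~\ref{thm:gap}): graphs that are asymptotically as good as the complete graph cannot be told apart from graphs on which every chain has only a small fraction of that entropy. This identifies the approximation threshold on sparse graphs up to a power of $\log\log n$ (Corollary~\ref{cor:threshold}). The main step is a growth estimate for the Green function of an arbitrary doubly stochastic chain (Lemma~\ref{lem:growth}). Second, we give a concave formula that approximates the return time entropy of all reversible chains within an additive constant (Theorem~\ref{thm:rev}). Third, we approximate the best patrol with unlimited memory by a lifted chain with at most $2n^2$ states (Theorem~\ref{thm:lift}). Fourth, we extend the hardness to the Kemeny constant and to capture probabilities (Corollary~\ref{cor:surv}), which answers the question of~\cite{DB} negatively for every constant factor.

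\paragraph*{Paper organization}
Section~\ref{sec:form} states the problems. Sections~\ref{sec:hard}, \ref{sec:rev} and~\ref{sec:lift} treat general, reversible and lifted chains. Section~\ref{sec:app} covers the other surveillance metrics, and Section~\ref{sec:concl} lists open problems.

\subsection*{Notation and useful lemmas}
Logarithms are natural unless a base is shown. We write $\Ent$ for entropy, $h$ for the binary entropy function, $\bm 1$ for the all-ones vector and $[\bm\pi]$ for the diagonal matrix of a vector $\bm\pi$. The constants $c,C>0$, and those implied by $O$, $\Omega$ and $\Theta$, are absolute. The exponential time hypothesis (ETH)~\cite{IP} is used only through its consequence that 3SAT with $v$ variables cannot be decided in time $2^{o(v)}$.

\begin{lemma}(Entropy estimates)\label{lem:ent}
Let $X,Y$ be positive integer random variables with $\E[X]\le M$. Then
\begin{enumerate}
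\item $\Ent(X)\le\log M+1$, and the geometric law with mean $M$ has entropy at least $\log M+1-1/M$;
\item $\Ent(X)\le2\E[\log X]+1/2$;
\item if the laws of $X$ and $Y$ are within total variation distance $d\le1$, then $\Ent(X)\le\Ent(Y)+d\log(e^2M/d^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regarding (i), the geometric law is the maximizer, and its entropy is $\log M+(M-1)\log\frac{M}{M-1}$. Regarding (ii), apply Gibbs' inequality with weights proportional to $t^{-2}$. Regarding (iii), couple the variables so that $\prob(X\ne Y)=d'\le d$. Then $\Ent(X\,|\,Y)\le h(d')+d'\Ent(X\,|\,X\neq Y)\le d'\log(e/d')+d'\log(eM/d')$, and this bound increases with $d'$.
\end{proof}

A \emph{3CNF-5 formula} has $q$ variables and $5q/3$ clauses. Each clause contains three distinct variables, and each variable occurs in five clauses.

\begin{lemma}(Gap satisfiability \cite[Proposition 2.1.2]{Feige})\label{lem:pcp}
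There is $\delta_0>0$ such that it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those for which every assignment violates at least a fraction $\delta_0$ of the clauses.
\end{lemma}
We call formulas of the second kind \emph{far from satisfiable}. By taking disjoint copies, we may assume that $q$ exceeds any given constant.

\begin{lemma}(Steps removed by loop erasure)\label{lem:wilson}
Let $Q$ be a substochastic matrix with spectral radius less than one, and let $G=(I-Q)^{-1}$. Run the chain $Q$ from any state until it is killed, and erase loops in the order in which they appear. The expected number of erased steps from $u$ to $v$ is at most $G(v,u)Q(u,v)$.
\end{lemma}
\begin{proof}
Add an absorbing state $\partial$ and place at each state an infinite stack of independent arrows drawn from its transition law. Popping a cycle of top arrows means deleting these arrows. Wilson~\cite{Wilson} proved that popping terminates almost surely, and that the set of popped arrows does not depend on the order of popping. Following the top arrows from a state, and popping each cycle when it closes, generates the chain from that state together with its loop erasure. Hence the number of erased steps $u\to v$ is at most the total number of popped arrows $u\to v$.

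To bound this total, start instead from $v$. When the walk is killed, the top arrows lead from $v$ to $\partial$, so no cycle popped later contains $v$. Every popped arrow $u\to v$ is therefore a step of the walk from $v$. That walk makes $G(v,u)Q(u,v)$ such steps on average.
\end{proof}

\section{Problem formulation}\label{sec:form}

\subsection{Return time entropy of Markov chains}
Let $\mathcal G=(V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes, a self-loop at every node and unit travel times. Degrees do not count self-loops. Let $\bm\pi>0$ be a rational distribution on $V$ with smallest entry $\pi_{\min}$, and let $\epsilon>0$ be rational. As in~\cite{DGB}, $\Feas$ is the set of stochastic matrices $P$ with $\bm\pi^\top P=\bm\pi^\top$, with $p_{ij}\ge\epsilon$ on edges and with $p_{ij}=0$ elsewhere. These chains are irreducible. We denote by $\Rev$ the subset of reversible chains, for which $[\bm\pi]P$ is symmetric.

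Let $T_{ij}\ge1$ be the first time at which the chain started from $i$ is at $j$. The \emph{return time entropy} is
\[
\Hrt(P)=\sum_{i\in V}\pi_i\Ent(T_{ii}).
\]
We use three standard facts~\cite{AF}. We have $\E[T_{ii}]=1/\pi_i$. Starting from $i$, the expected number of visits to $j$ at times $0,\dots,T_{ii}-1$ is $\pi_j/\pi_i$. Finally,
\begin{equation}\label{eq:kac}
\sum_i\pi_i\prob(T_{ij}=t)=\pi_j\prob(T_{jj}\ge t),\qquad t\ge1.
\end{equation}

\begin{problem}(Maximum return time entropy~\cite{DGB})\label{prob:main}
Given $\mathcal G$, $\bm\pi$ and $\epsilon$, maximize $\Hrt(P)$ over $P\in\Feas$.
\end{problem}
We write $\Hrt^*$ for the optimal value. Our lower bounds hold for the following instances, and hence also for the directed, weighted formulation of~\cite{DGB}.

\begin{definition}(Sparse instance)
An instance is \emph{sparse} if $n\ge3$, all degrees are at most four, $\bm\pi$ is uniform and $\epsilon=n^{-2}$.
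\end{definition}
For a sparse instance, $\Hrt^*\le\log n+1$ by Lemma~\ref{lem:ent}(i). The \emph{lazy walk} $P_{\rm lazy}$, which moves to each neighbor with probability $1/5$ and otherwise stays, is feasible.

\subsection{Patrols with memory}
\begin{definition}(Patrols and lifted chains)
A \emph{patrol} is a stationary process $X=(X_t)_{t\ge0}$ that moves along $\mathcal E$ and has marginal law $\bm\pi$. Its return time is $T=\min\{t\ge1:X_t=X_0\}$, and its return time entropy is $\Hrt(X)=\Ent(T\,|\,X_0)$. A \emph{lifted chain} is a stationary irreducible finite Markov chain $(Y_t)$ whose states are located at nodes of $\mathcal G$, in such a way that the locations $X_t$ of the $Y_t$ form a patrol.
\end{definition}
For a Markov chain on $V$, the two definitions of $\Hrt$ agree. For a lifted chain, $\Hrt(X)$ is the untruncated form of the metric in~\cite{JDMB}. It is at least $\Ent(T\,|\,Y_0)$, the uncertainty of an intruder who knows the robot's memory and its whole past.

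\section{Hardness for general Markov chains}\label{sec:hard}

\begin{theorem}(Gap theorem)\label{thm:gap}
There is an absolute constant $q_0$ with the following property. Given a 3CNF-5 formula with $q\ge q_0$ variables and an integer $k\ge2$, one can construct, in time polynomial in $n$, a sparse instance with $\log n=\Theta(k\log k\log q)$ such that:
\begin{enumerate}
\item if the formula is satisfiable, then some $P\in\Feas$ satisfies
\[
\Hrt(P)\ge\log n+1-n^{-1/6}
\]
and $\prob(T_{ij}\le n)\ge1/2$ for all $i,j$;
\item if the formula is far from satisfiable, then every $P\in\Feas$ satisfies
\[
\Hrt(P)\le C\,\frac{\log k}{k}\,\log n
\]
and $\frac1n\sum_i\prob(T_{ii}>n/k)\le20/k$.
\end{enumerate}
\end{theorem}
The proof of (ii) applies to every irreducible doubly stochastic chain on $\mathcal G$, so the constraint $p_{ij}\ge\epsilon$ is not the source of the difficulty.

\begin{corollary}(Approximation threshold)\label{cor:threshold}
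Consider polynomial-time algorithms that return a feasible $P$ for every sparse instance.
\begin{enumerate}
\item Let $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, none guarantees $\Hrt(P)\ge\delta\Hrt^*$, and none guarantees $\Hrt(P)\ge\Hrt^*-(1-\delta)\log n$.
\item Under ETH, none has approximation ratio $o\big(\log n/(\log\log n)^3\big)$.
\item The lazy walk has approximation ratio at most $2(\log n+1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The law of $\min\{T_{ii},n^2\}$ is computable in polynomial time and is within distance $1/n$ of the law of $T_{ii}$. By Lemma~\ref{lem:ent}(iii), we can therefore evaluate $\Hrt(P)$ up to $o(1)$.

Regarding (i), fix $k$ with $C(\log k)/k<\delta/2$. The construction then takes time polynomial in $q$. Either guarantee gives $\Hrt(P)\ge\delta\log n$ for satisfiable formulas, so evaluating the output decides the problem of Lemma~\ref{lem:pcp}.

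Regarding (ii), Lemma~\ref{lem:pcp} and ETH give $\alpha>0$ such that the gap problem cannot be decided in time $2^{O(q^\alpha)}$. Take $k=\lceil q^{\alpha/2}\rceil$. Then $\log n=o(q^\alpha)$ and
\begin{equation}\label{eq:k}
k=\Theta\big(\log n/(\log\log n)^2\big).
\end{equation}
The two cases of Theorem~\ref{thm:gap} become $\Hrt^*\ge\log n$ and $\Hrt^*=O((\log\log n)^3)$.

Regarding (iii), the lazy walk has $p_{ii}\in[1/5,4/5]$, so $\Ent(T_{ii})\ge h(1/5)>1/2$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:gap}.

\subsection{Construction of the graph}
A \emph{gadget} is a connected graph of maximum degree at most four, with two terminals $s,t$ of degree one and a set of \emph{marked} edges. It is \emph{traversable} if it has a Hamiltonian path from $s$ to $t$ containing all marked edges. Let $\lambda(A)$ be the largest number of marked edges on a simple path of the gadget $A$, with arbitrary endpoints. The next lemma is a quantitative form of the textbook reduction to Hamiltonian path~\cite{Sipser}.

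\begin{lemma}(Base gadget)\label{lem:base}
There is $\delta_1>0$ such that a formula with $q\ge q_0$ variables can be turned in polynomial time into a gadget $D$ with $m=\Theta(q)$ marked edges and $2m$ nodes, where
\begin{enumerate}
\item $D$ is traversable if the formula is satisfiable;
\item $\lambda(D)+2\le(1-\delta_1)m$ if it is far from satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
We first build a digraph. It has nodes $z_0,\dots,z_q$, one node for each clause, and a row of nodes $x_{i,1},\dots,x_{i,18}$ for each variable $i$. Consecutive nodes of a row are joined in both directions. Both ends of row $i$ receive an arc from $z_{i-1}$ and send an arc to $z_i$. If the $j$-th occurrence of variable $i$ is in clause $y$, add $x_{i,3j}\to y\to x_{i,3j+1}$ when it is positive and $x_{i,3j+1}\to y\to x_{i,3j}$ when it is negative. The digraph has $m\le22q$ nodes, and its in- and out-degrees are at most three.

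To obtain $D$, replace each node $x$ by a marked edge $\{x^-,x^+\}$ and each arc $x\to y$ by an unmarked edge $\{x^+,y^-\}$. Set $s=z_0^-$ and $t=z_q^+$.

Regarding (i), traverse the rows of true variables rightward and the other rows leftward. Visit each clause as a detour from one of its true literals.

Regarding (ii), suppose that $r$ disjoint directed paths, possibly single nodes, cover the digraph. Call a row \emph{clean} if it contains no endpoint of these paths. In a clean row, the \emph{separators} at positions $2,5,\dots,17$ have only their two row neighbors, so each is traversed rightward or leftward. Consecutive separators have the same direction. Indeed, if both pointed toward the two nodes between them, these two nodes would have the same clause node as successor. If both pointed away, they would have the same clause node as predecessor.

Set the variable of a clean row to true exactly when its direction is rightward, and set the other variables arbitrarily. In a rightward row the successor of $x_{i,3j+1}$ is a separator, so a clause can be entered only from some $x_{i,3j}$, that is, through a positive occurrence. The leftward case is symmetric. Thus a clause whose predecessor lies in a clean row is satisfied. At most $r$ clauses have no predecessor and at most $2r$ rows are not clean. Hence at most $11r$ clauses are violated, and $r\ge5\delta_0q/33$.

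Now take a simple path in $D$ with $m-b$ marked edges, and delete from it the endpoints of the $b$ unused marked edges. At most $2b+1$ pieces remain. Each alternates between marked and unmarked edges, so, read in one of its two directions, it is a directed path of the digraph. Adding $b$ single nodes gives a cover with $r\le3b+1$. Therefore $b\ge5\delta_0q/99-1/3$, which proves (ii) for large $q_0$.
\end{proof}

For gadgets $A$ and $B$, form $A\circ B$ by replacing each marked edge $\{u,v\}$ of $A$ with a copy of $B$, one edge from $u$ to one terminal of the copy and one edge from $v$ to the other. The terminals of $A\circ B$ are those of $A$, and its marked edges are those of the copies. The result is a gadget, and it is traversable if $A$ and $B$ are. Moreover,
\begin{equation}\label{eq:product}
\lambda(A\circ B)\le(\lambda(A)+2)\,\lambda(B).
\end{equation}
To see this, consider the maximal subpaths of a simple path that lie inside copies of $B$. At most two contain an endpoint of the path. The others correspond to distinct marked edges on a simple path of $A$.

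Let $j$ be the least integer with $\gamma:=(1-\delta_1)^j\le1/(16k^3)$. Define the \emph{skeleton} $S=D\circ(D\circ\cdots(D\circ D))$ with $j$ factors. It has $\mu=m^j$ marked edges and $\sigma\in[2\mu,4\mu]$ nodes. For large $q_0$ we have $(1-\delta_1)m\geq1$, so $\mu\ge16k^3$. By~\eqref{eq:product}, a formula that is far from satisfiable gives
\begin{equation}\label{eq:short}
\lambda(S)\le\gamma\mu.
\end{equation}

Let $\mathcal B_1=S$ and $\mathcal B_{\ell+1}=S\circ\mathcal B_\ell$. The gadget $\mathcal B_\ell$ has
\[
N_\ell=\sigma(1+\mu+\dots+\mu^{\ell-1})\in[\mu^\ell,\sigma^\ell]
\]
nodes. Put $N=N_k$, and let $R=2^r$ be the power of two in $[N^4,2N^4)$.

The graph $\mathcal G$ consists of $R$ copies of $\mathcal B_k$ connected by a butterfly network. The butterfly has nodes $(a,w)$ with $0\le a\le r$ and $w\in\{0,1\}^r$. The nodes $(a-1,w)$ and $(a,w')$ are adjacent when $w$ and $w'$ agree outside bit $a$. For each $w$, take a copy $\mathcal B^w$ of $\mathcal B_k$, join $(r,w)$ to its terminal $s$, and join its terminal $t$ to $(0,w)$. If the first bit $w_1$ equals $1$, subdivide the latter edge once. Finally add all self-loops. All degrees are at most four, and
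\[
n=R(\Lambda+\tfrac12),\qquad\Lambda:=N+r+1.
\]
In particular, $N^5\le n\le4N^5$ and $\log n=\Theta(k\log\sigma)=\Theta(k\log k\log q)$.

\subsection{Satisfiable formulas}
\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
The gadget $\mathcal B_k$ is traversable. Let $P_0$ move from each butterfly node in a layer $a<r$ to one of its two neighbors in layer $a+1$, chosen uniformly. From $(r,w)$, let it follow a Hamiltonian path through $\mathcal B^w$ and continue to $(0,w)$. This chain is irreducible and doubly stochastic. Call the motion between consecutive visits to layer $0$ a \emph{round}. Successive rounds select independent uniform words $W_1,W_2,\dots$, and a round with word $w$ lasts $\Lambda+w_1$ steps.

For $x\in\mathcal B^w$, the return time under $P_0$ has the law of
\[
T^0=\Lambda\Gamma+w_1+\xi_1+\dots+\xi_{\Gamma-1}.
\]
Here $\Gamma$ is geometric with mean $R$, and the $\xi_g$ are independent of each other and of $\Gamma$. Each $\xi_g$ is the first bit of a uniform word other than $w$, so it is Bernoulli with parameter in $[1/3,2/3]$.

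Let $U$ be independent and uniform on $\{0,\dots,\Lambda-1\}$. Given the sequence $\xi$, the value $T^0+U$ determines $(\Gamma,U)$. Hence
\begin{equation}\label{eq:smooth}
\Ent(T^0+U)\ge\Ent(\Gamma)+\log\Lambda\ge\log n+1-O(1/N).
\end{equation}
Given $\Gamma=g$, the sum of the $\xi$'s is binomial. Its law is unimodal with largest atom $O(g^{-1/2})$, so a unit shift changes it by $O(g^{-1/2})$ in total variation. Also,
\[
\E[\Gamma^{-1/2}]\le\sum_{g\le R}\frac1{R\sqrt g}+\frac1{\sqrt R}\le\frac3{\sqrt R}.
\]
Thus the laws of $T^0$ and $T^0+U$ are within distance $O(\Lambda/\sqrt R)=O(1/N)$.

Set $P=(1-5\epsilon)P_0+5\epsilon P_{\rm lazy}\in\Feas$. Couple $P$ with $P_0$ until the first use of $P_{\rm lazy}$. The two return times differ with probability at most $5\epsilon\E[T^0]=5/n$. Since $\E[T^0+U]\le2n$, Lemma~\ref{lem:ent}(iii) and~\eqref{eq:smooth} give
\[
\Ent(T_{xx})\ge\log n+1-O(N^{-1}\log N).
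\]
All but a fraction $O(N^{-1}\log N)$ of the nodes lie in the copies $\mathcal B^w$. Therefore $\Hrt(P)\ge\log n+1-O(N^{-1}\log^2N)$, and the error is below $n^{-1/6}$ for large $q_0$.

Next, start $P_0$ anywhere. It makes at least $\lfloor n/(\Lambda+1)\rfloor-1$ complete rounds in $n$ steps. A complete round $g\ge2$ visits the nodes between $(r,w)$ and $(0,w)$ if $W_g=w$. It visits $(a,w)$ if $w$ consists of the first $a$ bits of $W_g$ and the last $r-a$ bits of $W_{g-1}$. For a fixed target, these events have probability $1/R$ and involve disjoint sets of bits. Under $P$, it follows that
\[
\prob(T_{ij}\le n)\ge1-(1-1/R)^{\lfloor n/(\Lambda+1)\rfloor-2}-5/n.
\]
The right-hand side tends to $1-1/e>1/2$ as $N\to\infty$.
\end{proof}

\subsection{Formulas that are far from satisfiable}
Assume~\eqref{eq:short}, and fix any irreducible doubly stochastic $P$ on $\mathcal G$. For a proper subset $B\subset V$, let $P_B$ be the corresponding principal submatrix and let $G_B=(I-P_B)^{-1}$. The Green function $G_B(x,y)$ is the expected number of visits to $y$ before leaving $B$, starting from $x$. Define the entrance rates $a_B(y)=\sum_{z\notin B}p_{zy}$. The columns of $P$ sum to one, so $a_B^\top=\bm1^\top(I-P_B)$. Equivalently,
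\begin{equation}\label{eq:entrance}
\sum_{y\in B}a_B(y)G_B(y,x)=1\quad\text{for all }x\in B.
\end{equation}

Call each copy of $\mathcal B_\ell$ in the construction a \emph{block of level $\ell$}. A block meets the rest of the graph in two edges, one at each terminal, so its entrance rates sum to at most two. A block of level $\ell\ge2$ consists of the nodes of a skeleton and $\mu$ blocks of level $\ell-1$, its \emph{children}.

The idea of the next lemma is as follows. A node that is not often revisited inside its child block must be fed by a substantial flow into that child. Simple paths cannot carry such a flow across many children. The flow must therefore come from loops, and loops bring the walk back.

\begin{lemma}(Growth of the Green function)\label{lem:growth}
Let $B$ be a block of level at least two. All but a fraction $k^{-2}$ of its children $A$ have the following property: for every $x\in A$ with $G_A(x,x)\le k$,
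\[
G_B(x,x)\ge G_A(x,x)+\tfrac1{16}.
\]
\end{lemma}
\begin{proof}
Observe the chain only on the skeleton of $B$, and kill it when it leaves $B$. This gives a substochastic matrix $Q$ whose Green function is the restriction of $G_B$ to the skeleton. Off the diagonal, $Q$ is supported on the edges of $S$. For a marked edge $\{u,v\}$, the entry $Q(u,v)$ is the probability of stepping from $u$ into the corresponding child and leaving that child at $v$.

Let $\varphi_y(u,v)$ be the probability that the loop erasure of the chain $Q$ started from $y$ contains the step $u\to v$. Put $\varphi(u,v)=\sum_ya_B(y)\varphi_y(u,v)$, where $y$ ranges over the two terminals. By~\eqref{eq:entrance}, the expected number of all steps $u\to v$, weighted in the same way, is
\[
\sum_ya_B(y)G_B(y,u)Q(u,v)=Q(u,v).
\]
Each step is either kept or erased. Lemma~\ref{lem:wilson} therefore yields
\begin{equation}\label{eq:key}
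Q(u,v)\le\varphi(u,v)+2G_B(v,u)Q(u,v).
\end{equation}
A loop erasure is a simple path of $S$. By~\eqref{eq:short},
\[
\sum_{\{u,v\}\text{ marked}}\big(\varphi(u,v)+\varphi(v,u)\big)\le2\gamma\mu.
\]
Hence all but $16k\gamma\mu\le\mu/k^2$ marked edges satisfy
\begin{equation}\label{eq:good}
\varphi(u,v)+\varphi(v,u)\le\frac1{8k}.
\end{equation}

Let $A$ be the child of such an edge, and let $x\in A$ satisfy $G_A(x,x)\le k$. For $y\in\{u,v\}$, let $y'$ be its neighbor in $A$, and set
\[
\alpha_y=p_{yy'}G_A(y',x),\qquad\beta_y=G_A(x,y')p_{y'y}.
\]
Equation~\eqref{eq:entrance} for $A$ gives $\alpha_u+\alpha_v=1$. The number $\beta_y$ is the probability that the chain from $x$ leaves $A$ at $y$, so $\beta_u+\beta_v=1$. Choose $y,z\in\{u,v\}$ with $\alpha_y\ge1/2$ and $\beta_z\ge1/2$.

Consider the paths from $x$ to $x$ that stay in $B$ but leave $A$. Splitting them at their first exit from $A$ and their last entrance to $A$ shows that
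\begin{equation}\label{eq:split}
G_B(x,x)-G_A(x,x)\ge\beta_zG_B(z,y)\alpha_y\ge\tfrac14G_B(z,y).
\end{equation}
If $y=z$, then $G_B(z,y)\ge1$ and we are done.

If $y\ne z$, note that the chain from $y'$ reaches $x$ before leaving $A$ with probability $G_A(y',x)/G_A(x,x)$. Counting only the crossings of $A$ that visit $x$, we obtain
\[
Q(y,z)\ge\frac{\alpha_y\beta_z}{G_A(x,x)}\ge\frac1{4k}.
\]
By~\eqref{eq:good}, $\varphi(y,z)\le Q(y,z)/2$. Then~\eqref{eq:key} forces $G_B(z,y)\ge1/4$, and~\eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
Call a node $x$ \emph{typical} if it lies in nested blocks $B_1\subset\dots\subset B_k$ of levels $1,\dots,k$, and each $B_\ell$ with $\ell<k$ has the property of Lemma~\ref{lem:growth} as a child of $B_{\ell+1}$. There are three kinds of other nodes. Those outside the copies $\mathcal B^w$ form a fraction at most $(r+2)/N\le1/k$. Those in some $\mathcal B^w$ but in no block of level one form a fraction at most $N_{k-1}/N_k\le1/\mu\le1/k$. Those lying in an exceptional child at some level form a fraction at most $k\cdot k^{-2}$. Thus all but a fraction $3/k$ of the nodes are typical.

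Let $x$ be typical. The sequence $G_{B_\ell}(x,x)$ is nondecreasing, starts at one or more, and grows by at least $1/16$ per level while it is at most $k$. Hence $G_{B_\ell}(x,x)\ge\ell/16$ for $\ell\le k$. The chain from $x$ leaves $B_\ell$ before returning to $x$ with probability $1/G_{B_\ell}(x,x)\le16/\ell$. If it does not leave, then $T_{xx}$ equals the number of visits to $B_\ell$ before the return. That number has expectation $N_\ell$, because $\bm\pi$ is uniform. Markov's inequality gives $\prob(T_{xx}>\ell N_\ell)\le17/\ell$.

Let $T$ be the return time from a uniformly chosen node. We have shown that
\begin{equation}\label{eq:tail}
\prob(T>\ell N_\ell)\le20/\ell,\qquad1\le\ell\le k.
\end{equation}
Since $kN\le n/k$, the case $\ell=k$ is the second claim. For the first, use $\ell N_\ell\le\sigma^{2\ell}$ and $\E[T]=n$ to get
\begin{align*}
\E[\log T]&=\int_0^\infty\prob(T>e^s)\,ds\\
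&\le2\log\sigma\Big(1+\sum_{\ell=1}^{k-1}\frac{20}\ell\Big)+\frac{20}k\log n+1.
\end{align*}
As $\log n=\Theta(k\log\sigma)$, this is $O(k^{-1}\log k\log n)$. Finally, $\Hrt(P)\le\Ent(T)\le2\E[\log T]+1/2$.
\end{proof}

\section{A concave formula for reversible chains}\label{sec:rev}
Corollary~\ref{cor:threshold} excludes any efficiently optimizable formula that approximates $\Hrt$ on all of $\Feas$. We now give one on $\Rev$. Let $L=\lceil\log_2(1/\pi_{\min})\rceil$ and $z_l=1-2^{-l}$. For $1\le l\le L$ and $\bm c\in[0,\log4]^L$, define
\begin{gather*}
u_{il}(P)=\frac1{\big((I-z_lP)^{-1}\big)_{ii}},\\
W(\bm c)=\sum_{l=0}^L2^le^{-(c_1+\dots+c_l)},\\
\Psi_i(P)=\min_{\bm c\in[0,\log4]^L}\Big\{\sum_{l=1}^Lc_lu_{il}(P)+\log W(\bm c)\Big\},
\end{gather*}
and set $\Psi=\sum_i\pi_i\Psi_i$.

\begin{theorem}(Additive approximation for reversible chains)\label{thm:rev}
For every instance with $\Rev\ne\emptyset$,
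\begin{enumerate}
\item $\Psi$ is concave on the polytope $\Rev$;
\item $\Hrt(P)-3\le\Psi(P)\le\Hrt(P)+6$ for all $P\in\Rev$;
\item a chain $P\in\Rev$ with $\Hrt(P)\ge\max_{\Rev}\Hrt-10$ can be computed in polynomial time.
\end{enumerate}
\end{theorem}

The constants are not optimized. The proof rests on the fact that a reversible return time cannot concentrate on a few large values, so its entropy is essentially determined by the law of its order of magnitude.

\begin{lemma}(Entropy and dyadic scale)\label{lem:scale}
Let $P\in\Rev$, $T=T_{ii}$ and $Z=\min\{\lfloor\log_2T\rfloor,L\}$. Then
\[
\big|\Ent(T)-\Ent(Z)-\E[Z]\log2\big|\le\log8.
\]
\end{lemma}
\begin{proof}
Write $f(t)=\prob(T=t)$. We use the classical spectral representation of $f$; see~\cite{AF}. Delete row and column $i$ from the symmetric matrix $[\bm\pi]^{1/2}P[\bm\pi]^{-1/2}$ to obtain a matrix $A$, and let $v$ be the deleted column without its diagonal entry. Then $f(t)=v^\top A^{t-2}v$ for $t\ge2$. The eigenvalues of $A$ lie in $[-1,1]$, so $f(t)\le f(s)$ whenever $s$ is even and $2\le s\le t$.

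Let $Z'=\lfloor\log_2T\rfloor$ and $b_l=\prob(Z'=l)$. Put $b'_l=b_l$ for $l\le1$ and $b'_l=b_{l-1}$ for $l\ge2$, so that $\sum_lb'_l\le2$. For $l\ge2$, the interval $[2^{l-1},2^l)$ contains $2^{l-2}$ even integers. Consequently, for all $l\geq0$,
\[
f(t)\le4\cdot2^{-l}b'_l\quad\text{if }2^l\le t<2^{l+1}.
\]
Write $E'=\Ent(Z')+\E[Z']\log2$. Taking logarithms and applying Gibbs' inequality to $b'/2$ gives $\Ent(T)\ge E'-\log8$. Given $Z'=l$, the time $T$ has at most $2^l$ values, so $\Ent(T)\le E'$.

Finally, $\E[T]\le2^L$ implies $\E[Z'-Z]\le\sum_{d\ge1}2^{-d}=1$. A nonnegative integer variable with mean at most one has entropy at most $\log4$. Hence $0\le E'-\Ent(Z)-\E[Z]\log2\le\log8$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Regarding (i), the matrix $[\bm\pi](I-z_lP)$ is symmetric and positive definite. Therefore
\[
\pi_iu_{il}(P)=\min\{g^\top[\bm\pi](I-z_lP)g:\ g_i=1\},
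\]
which is a minimum of affine functions of $P$. Each $\Psi_i$ is then a minimum of concave functions, since $\bm c\ge0$.

Regarding (ii), let $T$ and $Z$ be as in Lemma~\ref{lem:scale}. The renewal equation gives $u_{il}=\E[1-z_l^T]$. For $l\le Z$ we have $z_l^T\le\exp(-2^{Z-l})$. For $Z<l\le L$ we have $1-z_l^T\le2^{Z+1-l}$. Summing these bounds shows that, for every admissible $\bm c$,
\begin{equation}\label{eq:soft}
-0.8\le\sum_{l=1}^Lc_lu_{il}-\E[c_1+\dots+c_Z]\le2.8.
\end{equation}
Let $\nu_{\bm c}(l)=2^le^{-(c_1+\dots+c_l)}/W(\bm c)$. As $\bm c$ varies, $\nu_{\bm c}$ ranges over all positive distributions on $\{0,\dots,L\}$ whose consecutive ratios lie in $[1/2,2]$. Moreover,
\[
\E[c_1+\dots+c_Z]+\log W(\bm c)=\E[Z]\log2-\E[\log\nu_{\bm c}(Z)].
\]
By Gibbs' inequality, $-\E[\log\nu_{\bm c}(Z)]\ge\Ent(Z)$. The distribution proportional to $l\mapsto\E[2^{-|l-Z|}]$ is admissible and is at least $\prob(Z=l)/3$ at each $l$. So the minimum of $-\E[\log\nu_{\bm c}(Z)]$ is at most $\Ent(Z)+\log3$. With~\eqref{eq:soft} and Lemma~\ref{lem:scale}, this yields
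\[
-0.8-\log8\le\Psi_i(P)-\Ent(T_{ii})\le2.8+\log24,
\]
which implies (ii).

Regarding (iii), use the symmetric matrix $[\bm\pi]P$ as the variable. The function $\Psi$ is concave and bounded by $O(L)$ within operator-norm distance $\pi_{\min}2^{-L-1}$ of the feasible polytope. It can be evaluated to any precision in polynomial time, by matrix inversions and a convex minimization over a box. The ellipsoid method~\cite{GLS} thus finds a feasible point that maximizes $\Psi$ up to an error of one. By (ii), this point maximizes $\Hrt$ up to an error of ten.
\end{proof}

\section{Near-optimal patrols with memory}\label{sec:lift}
First-order chains are usually preferred because higher-order ones appear less tractable~\cite{DB}. For approximation, the opposite holds. Let $K=\lceil\log_2(2/\pi_{\min}^2)\rceil\geq3$.

\begin{theorem}(Approximation by a lifted chain)\label{thm:lift}
Given $\mathcal G$ and $\bm\pi$, one can compute in polynomial time a lifted chain $Y$ with at most $2n^2$ states such that
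\begin{enumerate}
\item $\Ent(T\,|\,Y_0)\ge c\,\Hrt(X')/\log K$ for every patrol $X'$;
\item $\Ent(T\,|\,Y_0)\ge c\log n$ if the instance is sparse.
\end{enumerate}
\end{theorem}
Every patrol has $\E[T]\le n$ by Kac's lemma, and so has entropy at most $\log n+1$. Part (ii) is therefore a constant-factor guarantee on the very instances for which Corollary~\ref{cor:threshold} excludes one without memory.

\subsection{A packing program}
A \emph{tour} is a triple $o=(F,u,l)$, where $F$ is a subtree of $\mathcal G$ with $|F|\ge2$ nodes, $u$ is a node of $F$, and $1\le l\le K$. It represents walking around $F$ and then waiting at $u$ for a geometric time with mean $2^l$. Its load at $v$ is $d_o(v)=\deg_F(v)+2^l\mathbf 1_{\{v=u\}}$, and its value is $\omega_o=l(|F|-1)$. Define
\begin{equation}\label{eq:lp}
\Phi=\max_{w\ge0}\Big\{\sum_ow_o\omega_o:\ \sum_ow_od_o(v)\le\pi_v\ \ \forall v\Big\}.
\end{equation}
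A single edge with $l=1$ shows that $\Phi\ge\pi_{\min}/3$. Summing the constraints shows that $\Phi\le K$.

\begin{lemma}(Upper bound for all patrols)\label{lem:upper}
Every patrol $X$ satisfies $\Hrt(X)\le(48+24\log K)\Phi$.
\end{lemma}
\begin{proof}
Let $\beta_i=\prob(X_1\ne i\,|\,X_0=i)$. First reveal whether $T=1$, and then use Gibbs' inequality with $\sum_{t\ge2}t^{-2}<1$. This gives
\begin{equation}\label{eq:two}
\Hrt(X)\le\sum_i\pi_ih(\beta_i)+4\E\lfloor\log_2T\rfloor.
\end{equation}

Since $h(\beta)\le2\sqrt\beta$, the nodes with $\beta_i\le\pi_{\min}^2$ contribute at most $2\pi_{\min}\le6\Phi$ to the first term. For each other node $i$, put $l_i=\lceil\log_2(2/\beta_i)\rceil\le K$, so that $h(\beta_i)\le\beta_il_i$. For each neighbor $v\ne i$, give the tour $(\{i,v\},i,l_i)$ the weight $\prob(X_0=i,X_1=v)$. At any node $v$, the edges create load at most $2\pi_v$ and the waiting creates load at most $4\pi_v$. The total value $\sum_i\pi_i\beta_il_i$ is thus at most $6\Phi$. So the first term of~\eqref{eq:two} is at most $12\Phi$.

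Fix $l\le K$. Let $F$ be the random tree formed by the edges along which $X_0,\dots,X_{2^l-1}$ first enters each new node. Counting last visits and using stationarity,
\[
\E|F|-1=\sum_{t=1}^{2^l-1}\prob(T>t)\ge2^{l-1}\prob(T\ge2^l).
\]
Give each realization of $(F,X_0,l)$ with $|F|\ge2$ a weight equal to $2^{-l}$ times its probability. The degree of $v$ in $F$ is at most twice the number of visits to $v$, so the load at $v$ is at most $3\pi_v$. The value is at least $\frac l2\prob(T\ge2^l)$. Hence $\prob(T\ge2^l)\le6\Phi/l$. For $l>K$ we use $\prob(T\ge2^l)\le n2^{-l}$. Since $n2^{-K}\le\pi_{\min}\le3\Phi$,
\[
\E\lfloor\log_2T\rfloor=\sum_{l\ge1}\prob(T\ge2^l)\le6\Phi(1+\log K)+3\Phi.
\]
Substituting into~\eqref{eq:two} proves the lemma.
\end{proof}

\subsection{Computing the lifted chain}
\begin{lemma}(Solving and realizing the program)\label{lem:realize}
In polynomial time, one can
\begin{enumerate}
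\item find a feasible $w$ for~\eqref{eq:lp} with at most $n$ tours and value at least $\Phi/3$;
\item turn it into a lifted chain with at most $2n^2$ states and $\Ent(T\,|\,Y_0)\ge\frac15\sum_ow_o\omega_o$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regarding (i), we use approximate separation, as in~\cite{CV}. The dual of~\eqref{eq:lp} minimizes $\bm\pi^\top y$ over $y\ge0$ subject to
\[
\sum_{\{a,b\}\in F}(y_a+y_b)+2^ly_u\ge l(|F|-1)
\]
for all tours. Given nonnegative edge costs, a root $u$ and a size $s$, Garg's algorithm~\cite{Garg} finds a tree containing $u$, with at least $s$ nodes and at most twice the minimum cost. Run it for all $u$ and $s$ with costs $y_a+y_b$, and test the resulting constraints for all $l$. If none is violated, then $2y$ is dual feasible.

Apply the ellipsoid method with this test and the constraint $\bm\pi^\top y\le\phi$. Either it finds a point that passes, so that $\Phi\le2\phi$, or it produces polynomially many tours for which~\eqref{eq:lp} has value greater than $\phi$. Bisection on $\phi$ gives a restricted program with value at least $\Phi/3$. An optimal vertex of that program uses at most $n$ tours.

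Regarding (ii), consider a tour $o=(F,u,l)$ with $w_o>0$. Take a closed depth-first walk of $F$ from $u$, and create one state at the endpoint of each of its $2(|F|-1)$ steps. These states have mass $w_o$ and advance deterministically. The last one leads to a waiting state at $u$ of mass $2^lw_o$. The waiting state moves to the first state with probability $2^{-l}$ and otherwise stays. The total mass of this tour at $v$ is $w_od_o(v)$. Assign any remaining part of $\pi_v$ to an idle state at $v$ that never moves. These masses are stationary, and there are at most $n(2n-1)+n$ states.

At each step, with probability $\kappa=2^{-K-2}$, replace the above transition by a \emph{refresh}: move the location by an irreducible Metropolis chain for $\bm\pi$ on $\mathcal G$, and choose a state at the new location in proportion to its mass. This preserves the masses and makes the chain irreducible.

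Fix a tour and a node $v\ne u$ of its tree. Start from the last state of the tour located at $v$, and let $E$ be the event that no refresh occurs until the return to $v$. On $E$, the time $T$ is a constant at most $2n$ plus one waiting time. Thus $\prob(E)\ge1-\kappa(2n+2^K)\ge1/2$. Given $E$, the waiting time is geometric with ratio $(1-\kappa)(1-2^{-l})$, so its atoms are at most $\frac542^{-l}$. The entropy of $T$ from this state is therefore at least
\[
\prob(E)\,\Ent(T\,|\,E)\ge\tfrac12\big(l\log2-\log\tfrac54\big)\ge l/5.
\]
The tour has $|F|-1$ such states, each of mass $w_o$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Lemma~\ref{lem:realize} gives $\Ent(T\,|\,Y_0)\ge\Phi/15$, and (i) follows from Lemma~\ref{lem:upper}. Regarding (ii), take a spanning tree $F$ and $l=\lfloor\log_2n\rfloor$, and give each of the $n$ tours $(F,u,l)$ the weight $1/(5n^2)$. Every load is at most $1/n$, so $\Phi\ge l(n-1)/(5n)$.
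\end{proof}

\section{Application to other surveillance metrics}\label{sec:app}
Entropy is a proxy for the chance of catching an intruder. We now show that the gap theorem applies to that chance directly, and also to the speed of the patrol. Speed is measured by the Kemeny constant $\mathcal K(P)=\sum_{i,j}\pi_i\pi_j\E[T_{ij}]$. For an attack duration $\tau$, define
\begin{align*}
\mathcal C_{\rm omn}(P)&=\min_{i,j}\prob(T_{ij}\le\tau),\\
\mathcal C_{\rm loc}(P)&=\sum_j\pi_j\inf_{s}\prob(T_{jj}\le s+\tau\,|\,T_{jj}>s),\\
\mathcal C_{\rm blind}(P)&=\sum_{i,j}\pi_i\pi_j\prob(T_{ij}\le\tau),
\end{align*}
where $s\geq0$ ranges over the integers with $\prob(T_{jj}>s)>0$. These are the capture probabilities against the omniscient intruder of~\cite{DPB}, the rational intruder of~\cite{DGB} with unlimited patience, and an intruder who observes nothing.

\begin{corollary}(Hardness of speed and capture)\label{cor:surv}
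On sparse instances with $\tau=n$, consider minimizing $\mathcal K$, or maximizing any of the three capture probabilities, over $\Feas$.
\begin{enumerate}
\item Approximation within any constant factor is NP-hard.
\item Under ETH, no polynomial-time algorithm has ratio $o\big(\log n/(\log\log n)^2\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The Markov property gives $\mathcal C_{\rm omn}\le\mathcal C_{\rm loc}$. By~\eqref{eq:kac},
\[
\sum_i\pi_i\prob(T_{ij}\le\tau)=\pi_j\sum_{s\ge0}\prob(s<T_{jj}\le s+\tau).
\]
The right-hand side averages the conditional probabilities in $\mathcal C_{\rm loc}$ with weights $\pi_j\prob(T_{jj}>s)$, which sum to one. Hence $\mathcal C_{\rm loc}\le\mathcal C_{\rm blind}$.

The chain in Theorem~\ref{thm:gap}(i) has $\mathcal C_{\rm omn}\ge1/2$. Applying this bound in successive windows of $n$ steps gives $\mathcal K\le2n$.

In case (ii) of the theorem, let $T$ be the return time from a uniform node. By~\eqref{eq:kac},
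\[
\mathcal C_{\rm blind}=\frac{\E[\min\{T,n\}]}n\le\frac{21}k,\qquad\mathcal K\ge\frac{\E[T^2]}{2n}.
\]
Since $\E[T]=n$, we have $\E[T\mathbf 1_{\{T>n/k\}}]\ge n/2$. The Cauchy--Schwarz inequality gives $\E[T^2]\ge kn^2/80$, so $\mathcal K\ge kn/160$.

Each objective thus has a gap $\Omega(k)$. Moreover, $\mathcal K$ and $\mathcal C_{\rm blind}$ can be evaluated exactly on the output of an algorithm. Take $k$ to be a large constant for (i), and as in~\eqref{eq:k} for (ii).
\end{proof}

\section{Conclusion}\label{sec:concl}
Under standard complexity assumptions, no efficient algorithm for the maximum return time entropy problem has a worst-case guarantee much better than that of the lazy random walk on graphs of degree four. The minimum Kemeny constant and the maximum capture probability admit no constant-factor approximation either. Imposing reversibility makes the entropy concave up to an additive constant. Allowing memory reduces the design to a packing program, at the cost of a doubly logarithmic factor.

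Several questions remain. Our hard instances are not required to be planar, and planar road maps may be easier. The lower bounds use the prescribed visit frequencies in an essential way, and they do not cover intruders with bounded patience. Both algorithms assume undirected graphs with unit travel times. Finally, we do not know whether the factor $\log K$ in Theorem~\ref{thm:lift} can be replaced by a constant.

\end{document}
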